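# Half Guidance Is Critical: The Least Intrinsic Bias of Likelihood-Guided Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood-guided diffusion sampler requires a time-varying likelihood, which the user must choose. Bell, Liu, Chen and Sun proposed to judge this choice by its accumulated *intrinsic bias*, an upper bound on the Kullback–Leibler (KL) error. They left the minimization of the bias open and, for computational reasons, fixed the guidance strength at half that of Doob's transform. We ask how small the bias can be made at a given strength, and find a phase transition exactly at their value. At every other constant strength, we construct the optimal likelihood from a contractive Schrödinger-type system. Below half guidance, we prove sharp bounds on the bias and on every moment of the importance weight, valid for all choices of the likelihood path. For diffusion bridges, minimizing the bias in this regime selects a tempered posterior, even though an exact sampler is available. Above half guidance, the least bias decays at least polynomially in the permitted gradient size $L$. At half guidance it is asymptotic to $\mathcal W_2^2/\log L$, where $\mathcal W_2$ is the Wasserstein distance between the prior and the posterior of the latent noise.

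## 1 Introduction

Bayesian imaging seeks samples from a posterior

$$\pi(x)\propto \ell(x)\,p(x),$$

where $p$ is an image prior and $\ell$ is the likelihood of the measurements. When $p$ is the output law of a diffusion, a common approach is to add a likelihood gradient to the drift [2]. This involves three decisions: *(i)* a *schedule*, which extends the likelihood to intermediate times; *(ii)* a *strength*, which multiplies its gradient; and *(iii)* a *criterion* for comparing the resulting samplers.

Bell et al. [1] address all three for image-translation priors. They derive the residual, or intrinsic bias, by which the guided process fails to follow the intended path of densities. They show that its integral bounds the KL error, and propose this integral as the criterion. They describe eliminating the bias as a difficult control problem and do not pursue it. Finally, they set the strength to half the squared diffusion coefficient, because this removes a Laplacian from the bias. The same strength is the default in flow-map reward tilting [8].

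This raises a question. *What is the least bias that any schedule can achieve at a given strength, and what does the Laplacian-free strength cost?* Our contributions are as follows.

- We solve the control problem for smooth priors with a non-degenerate initial law, at every constant strength other than half guidance. The optimizer is the fixed point of a contraction whose factor tends to one at half guidance (Theorem 1).
- Below half guidance, we bound the bias and every moment of the importance weight in terms of $p$, $\pi$ and the strength alone (Theorem 2). Each bound is sharp for diffusion bridges, the priors used in [1].
- For bridges, we show that half guidance is the smallest strength at which minimizing the bias recovers the posterior. We determine the exact asymptotic cost of working there (Theorem 3).

## 2 Background

We first recall the intrinsic bias, then fix the classes of priors and schedules, and finally review related work.

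### 2.1 Likelihood Guidance & Intrinsic Bias

The prior process is $dX_t=b(X_t,t)\,dt+\sigma_t\,dB_t$ on $\mathbb R^n\times[0,T]$, with marginals $p_t$ and $p_T=p$. We scale $\ell$ so that $\pi=\ell p$. A schedule is a potential $g(x,t)$ with $g(\cdot,0)=0$ and $g(\cdot,T)=-\log\ell$. It defines the path $\pi_t=e^{-g}p_t/Z_t$ and the guided process

$$dX_t=\big(b-\alpha_t\nabla g\big)(X_t,t)\,dt+\sigma_t\,dB_t,\qquad X_0\sim p_0, \tag{1}$$

whose marginals are $\widehat\pi_t$. We measure the strength by

$$\kappa=\frac{2\alpha_t}{\sigma_t^2},\qquad \rho=\frac{\kappa}{2-\kappa}=\frac{\alpha_t}{\sigma_t^2-\alpha_t}.$$

Doob's transform has $\kappa=2$, where we set $1/\rho=0$. *Half guidance* is $\kappa=\rho=1$.

The intrinsic bias of [1, Proposition 2] is

$$\mathsf{bias}=-\partial_tg-b\cdot\nabla g+(\sigma_t^2-\alpha_t)\nabla\log p_t\cdot\nabla g+\Big(\frac{\sigma_t^2}{2}-\alpha_t\Big)\big(\Delta g-|\nabla g|^2\big)-\partial_t\log Z_t. \tag{2}$$

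Define the weight and the accumulated bias by

$$W=\exp\int_0^T\mathsf{bias}(X_t,t)\,dt,\qquad \mathcal B(g)=-\mathbb E\log W.$$

Reweighting $X_T$ by $W$ gives $\pi$ exactly, and in particular $\mathbb EW=1$. The proof of [1, Theorem 1] gives

$$\mathcal B(g)=\mathsf{KL}(\widehat\pi_T\|\pi)+\int_0^T\frac{\sigma_t^2}{2}\,\mathbb E_{\widehat\pi_t}\Big|\nabla\log\frac{\pi_t}{\widehat\pi_t}\Big|^2dt. \tag{3}$$

Thus $\mathcal B(g)$ is precisely the upper bound on the KL error in that theorem.

### 2.2 Priors & Admissible Schedules

Write $f\in\mathcal S$ if $f$ and all its spatial derivatives are continuous, and the derivatives of each order $\geq1$ are bounded. Call $f(x,t)$ *regular* if $f\in\mathcal S$ and, in addition, $\partial_tf$ and each of its spatial derivatives is continuous and $O(1+|x|)$. Throughout, $\log\ell\in\mathcal S$, and $\sigma_t>0$ and $\alpha_t\ge0$ are continuous. We consider two kinds of prior.

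**Diffuse priors.** Here $p_t>0$, both $b$ and $\nabla\log p_t$ lie in $\mathcal S$, and $p_0$ has exponential moments of all orders.

**Bridge priors.** Here $T=1$, $\sigma_t=1$ and $X_0=0$. The prior is $p=f\gamma$, where $\gamma=\mathcal N(0,I)$ and $\log f\in\mathcal S$. The drift and score are

$$b(x,t)=\nabla\log\mathbb Ef(x+B_{1-t}),\qquad \nabla\log p_t=b-x/t. \tag{4}$$

This process is a Brownian bridge from the origin to an endpoint drawn from $p$. Given its source image, a denoising diffusion bridge [3] has this form after a time change and a time-dependent rescaling and shift of $x$. These operations preserve $\kappa$. On each interval $[\varepsilon,1]$, a bridge prior is diffuse.

For smooth positive $f$ and $\ell$, the assumptions restrict only the tails. A quadratic data-fidelity term satisfies them once it is flattened outside an arbitrarily large ball.

A schedule is *admissible* if $[0,T]$ splits into finitely many intervals, on the interior of each of which $g$ agrees with a function that is regular on the closed interval. Jumps are allowed, including at $0$ and $T$. A jump at time $t$ adds the increment of $\log(\pi_t/p_t)(X_t)$ to $\log W$. Jumps are limits of steep ramps and do not change any infimum below (Lemma 3). All schedules in this paper are admissible.

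### 2.3 Related Methods

**Feynman–Kac Correction.** The weight $W$ descends from Jarzynski's equality [5], and the KL bound from the dissipation–lag inequality [6]. Such weights are used to correct guidance in [7, 8, 9]. Sabour et al. [8] identify the linear look-ahead with the least incremental log-weight variance, for Gaussian data and a linear reward. Porteous et al. [10] pose the design of a path with small residual at $\kappa=2$. DriftLite [9] fixes the path and cancels the residual with an additional free drift, which takes the sampler outside the family (1).

**Minimum-Work Protocols.** For $\kappa=1$ and a stationary Langevin prior, $\mathcal B$ is the dissipated work. Its minimum is a Wasserstein proximal step [12, 13, 14], and optimal protocols jump at both ends [11]. Our lower bound at half guidance adapts the transport argument of these works to a moving frame that is singular at $t=0$. Our matching upper bound uses the idea of controlling annealing error by a Wasserstein action [15].

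**Doob Transforms & Schrödinger Systems.** At $\kappa=2$, Doob's transform is exact when the endpoint is independent of the initial state; see [16] for the role of this memorylessness. Theorem 1 uses Schrödinger potentials [17] and the contraction mechanism of unbalanced Sinkhorn iterations [18]. Theorem 2 uses a monotone integral in the manner of Gross [19].

To our knowledge, the least bias was previously known only in the Langevin and Doob cases above.

## 3 The Least Intrinsic Bias

Only the product $\alpha_t\nabla g$ enters (1), so every $\kappa>0$ offers the same set of unweighted samplers. The strength determines the reference path $\pi_t$ attached to a given sampler, and hence its bias and its weights. Our results concern these two quantities. We first construct the optimal schedule, then prove the universal bounds, and finally treat bridges.

### 3.1 Construction of the Optimal Schedule

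Let $\kappa\neq1$ be constant and put $\theta=|1-\kappa|$. The solution is expressed through the auxiliary diffusion

$$dY_t=\Big(b-(1-\theta)\frac{\sigma_t^2}{2}\nabla\log p_t\Big)(Y_t,t)\,dt+\sqrt\theta\,\sigma_t\,dB_t. \tag{5}$$

Started from $p_s$ at any time $s$, it has the marginals $p_t$ [4]. Its noise vanishes as the strength approaches half guidance. For a diffuse prior, $Y_0\sim p_0$ and a bounded function $\varphi_T$, set

$$\varphi_t(x)=\log\mathbb E\big[e^{\varphi_T(Y_T)}\mid Y_t=x\big],\qquad \widehat\varphi_t(x)=\log\mathbb E\big[e^{-\varphi_0(Y_0)}\mid Y_t=x\big].$$

**Theorem 1.** *Let the prior be diffuse, let $\log\ell$ be bounded, and let $\kappa>0$ be a constant different from $1$. The map*

$$\varphi_T\longmapsto\begin{cases}\rho^2(\log\ell-\widehat\varphi_T),&\kappa<1,\\ \log\ell-\rho^{-2}\widehat\varphi_T,&\kappa>1\end{cases} \tag{6}$$

*is a contraction in the supremum norm, with factor $\min(\rho^2,\rho^{-2})$. At its fixed point, define for $0<t<T$*

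$$g^\star=\begin{cases}-\varphi_t/\rho-\widehat\varphi_t,&\kappa<1,\\ -\varphi_t-\widehat\varphi_t/\rho,&\kappa>1.\end{cases}$$

*This schedule is admissible, its sampler outputs $\pi^\star=e^{\varphi_T+\widehat\varphi_T}p$, and*

$$\mathcal B(g^\star)=-|1-\rho^{-2}|\,\mathbb E_{p_0}\varphi_0 .$$

*Every schedule satisfies $\mathcal B(g)\ge\mathcal B(g^\star)+\mathsf{KL}(\widehat\pi_T\|\pi^\star)$.*

*Proof.* See Supplement A.2. ∎

The best intermediate likelihood therefore looks ahead with the process (5), whose noise variance is $|\sigma_t^2-2\alpha_t|$. This coincides with the prior process only at $\kappa=2$. Each step of (6) requires conditional expectations, so the theorem characterizes the optimizer without making it cheap to compute.

### 3.2 Universal Bounds Below Half Guidance

Write $\|W\|_q=(\mathbb EW^q)^{1/q}$ and $\|\ell\|_m=(\mathbb E_p\ell^m)^{1/m}$. For $0<\rho<1$, define the tempered posterior and the *floor* by

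$$\pi^{(\rho)}\propto\ell^{\rho^2}p,\qquad \mathcal F_\rho=-\log\|\ell\|_{\rho^2}.$$

By Jensen's inequality, $\mathcal F_\rho>0$ unless $\ell$ is constant.

**Theorem 2.** *Let the prior be diffuse or a bridge. Allow a time-dependent strength $0\le\kappa_t\le\kappa$, where $0<\kappa<1$, and put $\rho=\kappa/(2-\kappa)$. Then every schedule satisfies*

$$\mathcal B(g)\ \ge\ \mathcal F_\rho+\rho^{-2}\,\mathsf{KL}\big(\widehat\pi_T\,\|\,\pi^{(\rho)}\big). \tag{7}$$

*Moreover, if $m-1=(1-\rho^2)(q-1)$, then*

$$\|W\|_q\ge\|\ell\|_m\quad(q>1),\qquad\qquad \|W\|_q\le\|\ell\|_m\quad(0<q<1). \tag{8}$$

*Proof.* See Supplement A.3. ∎

The bounds do not involve the drift, the noise level or the horizon. At a fixed $\kappa<1$, neither more noise nor a longer run can overcome them.

The relation between $m$ and $q$ is that of Gaussian hypercontractivity with correlation $\sqrt{1-\rho^2}$. At $q=2$, it shows that the asymptotic effective sample fraction $1/\mathbb EW^2$ is at most $\|\ell\|_{2-\rho^2}^{-2}$. For a product of identical nontrivial problems, this is exponentially small in the dimension.

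### 3.3 The Phase Transition for Diffusion Bridges

For a bridge, reducing the bias can require very large gradients near $t=0$. Since implementations normalize or clamp gradients [1], we impose a budget:

$$\mathcal B^\star(L)=\inf\{\mathcal B(g):\ |\nabla g|\le L\text{ everywhere}\}.$$

The answer at half guidance involves the probability flow $dx/dt=b-\frac12\nabla\log p_t$. Each of its trajectories leaves the origin like $\sqrt t\,z$ for a unique $z\in\mathbb R^n$. Let $\Phi_1(z)$ be the endpoint of this trajectory. The map $\Phi_1$ is a diffeomorphism that sends $\gamma$ to $p$ (Supplement A.5). The posterior of the latent noise $z$ is

$$\pi^\flat=(\ell\circ\Phi_1)\,\gamma.$$

**Theorem 3.** *Let the prior be a bridge and let $\kappa>0$ be constant. The following hold as $L\to\infty$.*

1. *If $\kappa<1$, then $\mathcal B^\star(L)=\mathcal F_\rho+O(L^{1-1/\rho})$. For each $q$, there are also schedules along which $\|W\|_q\to\|\ell\|_m$, so every bound in (8) is sharp.*
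2. *If $\kappa=1$, then*
$$\mathcal B^\star(L)\,\log L\ \longrightarrow\ \mathcal W_2^2(\gamma,\pi^\flat),$$
*where $\mathcal W_2$ is the quadratic Wasserstein distance.*
3. *If $1<\kappa<2$, then $\mathcal B^\star(L)=O(L^{1-\rho})$, and the exponent cannot be improved in general. If $\kappa\ge2$, then $\mathcal B^\star(L)=0$ for all large $L$.*

*Proof.* See Supplements A.4 and A.5, and Section 4 for the optimality of the exponent. ∎

Part 2 gives the price of removing the Laplacian. For non-constant $\ell$, certifying a KL error $\zeta$ at half guidance requires gradients of size

$$L=\exp\Big(\big(\mathcal W_2^2(\gamma,\pi^\flat)+o(1)\big)/\zeta\Big),$$

and this size suffices. At any larger constant strength, a power of $1/\zeta$ suffices.

**Corollary 1.** *In the setting of Theorem 3, suppose $\mathcal B(g_j)\to\inf_g\mathcal B(g)$. The outputs converge in total variation to $\pi$ if $\kappa\ge1$, and to $\pi^{(\rho)}$ if $\kappa<1$.*

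*Proof.* The infimum is $0$ in the first case and $\mathcal F_\rho$ in the second. Apply (3) or (7), and then Pinsker's inequality. ∎

For example, at $\alpha_t=\sigma_t^2/4$ the criterion selects the posterior with likelihood $\ell^{1/9}$. Yet an exact sampler exists at every $\kappa>0$. Taking $g=-(2/\kappa)\log\mathbb E_{\rm prior}[\ell(X_1)\mid X_t=x]$ for $0<t<1$ turns (1) into Doob's transform. Below half guidance, the criterion strictly prefers some inexact samplers to every exact one.

## 4 Validation on a Gaussian Model

We check the three regimes by a separate calculation, which also proves the optimality claim in Theorem 3(3). Take the bridge with $b=0$, so that $p=\gamma$, and let $\pi=\mathcal N(a,I)$ with $a\ne0$. Then

$$\mathcal F_\rho=\tfrac12(1-\rho^2)|a|^2,\qquad \pi^\flat=\pi,\qquad \mathcal W_2^2(\gamma,\pi^\flat)=|a|^2.$$

**Setup.** Let $0<\kappa<2$ and $|\nabla g|\le L$. By Lemma 3 we may assume that $g$ vanishes near $t=0$. Put $\bar x_t=\mathbb EX_t$ and

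$$e_t=\mathbb E_{\widehat\pi_t}\nabla\log(\pi_t/\widehat\pi_t)=-\mathbb E\nabla g(X_t,t)-\bar x_t/t.$$

Equation (1) gives $(t^{-\kappa/2}\bar x_t)'=\frac\kappa2t^{-\kappa/2}e_t$ and $|\bar x_\varepsilon|\le\kappa L\varepsilon/2$. Since $\mathsf{KL}(\widehat\pi_1\|\pi)\ge|\bar x_1-a|^2/2$, identity (3) and Jensen's inequality give

$$2\mathcal B(g)\ge|\bar x_1-a|^2+\int_0^1|e_t|^2dt.$$

Integrate the equation for $\bar x_t$ over $[\varepsilon,1]$ and apply Cauchy–Schwarz. For every $\varepsilon\in(0,1)$, this yields

$$\mathcal B^\star(L)\ \ge\ \frac{\big(|a|-\frac\kappa2L\varepsilon^{1-\kappa/2}\big)_+^2}{2+\frac{\kappa^2}{2}\int_\varepsilon^1t^{-\kappa}\,dt}. \tag{9}$$

**Results.** The transition occurs where $t^{-\kappa}$ ceases to be integrable at zero.

- For $\kappa<1$, letting $\varepsilon\to0$ gives exactly $\mathcal F_\rho$.
- For $\kappa=1$, the choice $\varepsilon=(L\log L)^{-2}$ gives $(|a|^2-o(1))/\log L$.
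- For $1<\kappa<2$, the choice $\varepsilon^{1-\kappa/2}=|a|/(\kappa L)$ gives a lower bound of order $L^{1-\rho}$.

The logarithm matters at realistic budgets. At half guidance with $L=1000|a|$, taking $\sqrt\varepsilon=2\times10^{-4}$ in (9) gives $\mathcal B^\star(L)\ge0.077|a|^2$. This exceeds 15% of the KL error of ignoring the measurements altogether. At $\kappa=2$, the budget $L=|a|$ already gives zero bias.

## 5 Conclusion

We determined the least intrinsic bias of a likelihood-guided diffusion as a function of the guidance strength. For bridges, the Laplacian-free strength lies exactly on the boundary of the region where minimizing the bias recovers the posterior. On that boundary, the least bias decays only logarithmically in the gradient budget. Below it, the bias and all weight moments obey sharp universal bounds.

These statements concern continuous time, exact scores and normalizing constants, and weights accumulated without resampling. The effects of discretization and resampling remain open.

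# Supplementary Material

## A Technical Proofs

**Notations.** Let $D=\sigma_t^2/2$ and $v=b-D\nabla\log p_t$, so that $\partial_tp_t+\operatorname{div}(vp_t)=0$. Define

$$\dot f=\partial_tf+v\cdot\nabla f,\qquad \mathcal Lf=D(\Delta f+\nabla\log p_t\cdot\nabla f),\qquad \Gamma(f,k)=D\,\nabla f\cdot\nabla k,$$

and $\Gamma(f)=\Gamma(f,f)$. With $h=\log(\pi_t/p_t)=-g-\log Z_t$, equation (2) becomes

$$\mathsf{bias}=\dot h-(1-\kappa_t)\big(\mathcal Lh+\Gamma(h)\big). \tag{10}$$

Since $Z_0=Z_T=1$, we may replace $h$ by $-g$ when computing $W$. Under (1), the Itô drift of $f(X_t,t)$ is $\dot f+\mathcal Lf+\kappa_t\Gamma(h,f)$.

Call $f$ *tame* if $f$, $\partial_tf$ and each of their spatial derivatives is continuous and $O(e^{C|x|})$ for some $C$. For a diffuse prior, $v$ and $\nabla\log p_t$ grow at most linearly, and each exponential moment of $p_t$ is bounded in $t$. A cutoff argument therefore gives, for tame $f$ and $k$,

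$$\frac d{dt}\int fp_t=\int\dot f\,p_t,\qquad \int k\,(\mathcal Lf)\,p_t=-\int\Gamma(k,f)\,p_t. \tag{11}$$

For constant $\kappa$, we use

$$\eta=\rho^{-1}-1=\frac{2(1-\kappa)}{\kappa},\qquad c=\rho^{-2}-1=\frac{4(1-\kappa)}{\kappa^2}.$$

These satisfy $c\kappa=2\eta$ and $c(1-\kappa)=\eta^2$. The letter $C$ denotes a constant that may change from line to line.

### A.1 Preliminary Lemmas

The first lemma collects standard regularity facts. It applies equally with time reversed.

**Lemma 1.** *Let $\xi^{t,x}$ solve an SDE started from $x$ at time $t$, with drift in $\mathcal S$ and a continuous positive scalar noise coefficient depending only on time. Put*

$$F(x,t)=\mathbb E\Big[F_T(\xi_T^{t,x})\exp\int_t^TV(\xi_s^{t,x},s)\,ds\Big].$$

*(a) If $F_T$ is tame, and $V$ and each of its spatial derivatives is continuous and $O(1+|x|)$, then $F$ is a tame solution of the Feynman–Kac equation. A lower bound of the form $e^{-C(1+|x|)}$ passes from $F_T$ to $F$.*

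*(b) If $V=0$ and $\log F_T\in\mathcal S$, then $\log F$ is regular and $|\nabla\log F|\le\|\nabla\log F_T\|_\infty\sup\|\nabla_x\xi_T^{t,x}\|$.*

*(c) If $V=0$ and $F_T$ is bounded and measurable, then $F(\cdot,0)$ is bounded and lies in $\mathcal S$.*

*Proof.* The noise is additive, so Grönwall's inequality bounds each $x$-derivative of $\xi^{t,x}$ by a deterministic constant. It also gives $\sup_s|\xi_s^{t,x}|\le C(1+|x|+N)$, where $N$ has Gaussian tails. We may thus differentiate under the expectation. This and the Feynman–Kac formula prove (a), with the lower bound following from Jensen's inequality.

In (b), each derivative of $F_T(\xi_T^{t,x})$ is bounded by a constant times $F_T(\xi_T^{t,x})$. Hence $\nabla^jF/F$ is bounded for every $j$, with the stated constant for $j=1$. Kolmogorov's equation then controls $\partial_t\log F$.

For (c), the Bismut–Elworthy–Li formula [20] writes the gradient of a transition operator applied to $f$ as the expectation of $f(\xi)$ times a stochastic integral of the Jacobian. Over any positive time, the operator therefore gains one bounded derivative. Split $[0,T]$ into arbitrarily many pieces. ∎

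**Lemma 2.** *Let the prior be diffuse, let $q\ge0$ with $q\ne1$, and let $W_t$ be the weight accumulated up to time $t$. There is a function $\psi=O(1+|x|)$, continuous in time and piecewise tame, such that $\psi_0=0$,*

$$\dot\psi=\mathcal L(\psi-\kappa_th)+\Gamma(\psi,\psi-\kappa_th)-q\,\Gamma(h-\psi), \tag{12}$$

*and, for bounded $f$,*

$$\mathbb E[W_t^qf(X_t)]=\int f\,e^{qh+(1-q)\psi}p_t. \tag{13}$$

*Every solution of (12) with these properties satisfies (13).*

*Proof.* Consider the linear equation

$$\dot u=\mathcal Lu-\kappa_t\big(u\mathcal Lh+\Gamma(u,h)\big)+q\,\mathsf{bias}\cdot u,\qquad u_0=1. \tag{14}$$

At a jump from $h_-$ to $h_+$, multiply $u$ by $e^{q(h_+-h_-)}$. Lemma 1(a), with time reversed, gives a piecewise tame solution with $|\log u|\le C(1+|x|)$.

For smooth compactly supported $f$, let $F(x,s)=\mathbb E[(W_t/W_s)^qf(X_t)\mid X_s=x]$. By Lemma 1(a), it is piecewise tame and solves

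$$\dot F+\mathcal LF+\kappa_s\Gamma(h,F)+q\,\mathsf{bias}\cdot F=0.$$

For any piecewise tame solution $u$ of (14), the identities (11) show that $\int Fu\,p_s$ is constant between jumps. It is also unchanged at jumps. Hence $\mathbb E[W_t^qf(X_t)]=\int fu\,p_t$, and this extends to bounded $f$.

Now write $u=e^{qh+(1-q)\psi}$, so that $\psi$ has no jumps. Substitute into (14), using (10) and

$$\Gamma\big(qh+(1-q)\psi\big)=q\Gamma(h)+(1-q)\Gamma(\psi)-q(1-q)\Gamma(h-\psi).$$

The terms $q\dot h$ cancel. Dividing by $(1-q)u$ shows that (14) is equivalent to (12). ∎

For $q=1$, the function $u=e^h$ solves (14), which recovers the exactness of reweighting.

For $q=0$, we have $\psi=\log(\widehat\pi_t/p_t)$. Put $\delta=h-\psi$, and abbreviate $\mathbb Ef(X_t,t)$ to $\mathbb Ef$. Itô's formula and (11) give

$$\mathbb E\mathcal Lf=-\mathbb E\Gamma(\psi,f),\qquad \frac d{dt}\mathbb Ef=\mathbb E\big[\dot f+\Gamma(\kappa_th-\psi,f)\big],\qquad \mathbb E\dot\psi=0. \tag{15}$$

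Consequently,

$$\mathbb E\,\mathsf{bias}=\mathbb E\dot h-(1-\kappa_t)\mathbb E\Gamma(\delta,h)=\frac d{dt}\mathbb E\delta-\mathbb E\Gamma(\delta).$$

The quantities $\mathbb E\delta$ and $\mathbb E\log W_t$ have the same jumps. Integrating gives (3) for admissible schedules, in the form

$$-\mathbb E\log W_t=\mathsf{KL}(\widehat\pi_t\|\pi_t)+\int_0^t\mathbb E\Gamma(\delta)\,ds. \tag{16}$$

**Lemma 3.** *Obtain $g^\varepsilon$ from $g$ either by replacing each jump with a linear interpolation over a time $\varepsilon$, or, for a bridge, by setting $g=0$ on $[0,\varepsilon]$. Neither operation increases $\sup|\nabla g|$. As $\varepsilon\to0$, the output laws converge weakly, and $\mathcal B$ and all moments of $W$ converge to their values for $g$.*

*Proof.* Use the same initial point and Brownian motion for all schedules. The drift is Lipschitz and changes by a bounded amount for a time $O(\varepsilon)$. Hence $\sup_t|X_t^\varepsilon-X_t|=O(\varepsilon)$.

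On a ramp, the integral of $-\partial_tg^\varepsilon$ tends to the contribution of the jump, by continuity of paths. Under truncation, the new jump $-g(X_\varepsilon^\varepsilon,\varepsilon)$ tends to the original initial jump $-g(0,0+)$. The other terms of $\log W^\varepsilon$ converge pathwise by dominated convergence, using the following bounds.

For a diffuse prior, all contributions are bounded by $C(1+|X_0|+\sup_t|\int_0^t\sigma_s\,dB_s|)$. For a bridge, $b$ is bounded by Lemma 1(b), so $|X_t^\varepsilon-B_t|\le Ct$. The singular score in (4) then adds at most $C\int_0^1|B_t|\,dt/t$.

These bounds have exponential moments of all orders. For the last one, apply Jensen's inequality with the probability measure $dt/(2\sqrt t)$. Dominated convergence completes the proof. ∎

### A.2 Proof of Theorem 1

The operation $f\mapsto\log\mathbb E[e^f\mid\cdot\,]$ is $1$-Lipschitz in the supremum norm. Hence so is $\varphi_T\mapsto\widehat\varphi_T$, and (6) is a contraction with the stated factor.

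The process $Y$ has drift $v+\theta D\nabla\log p_t$. Its time reversal has the same noise and drift $-v+\theta D\nabla\log p_t$ [21]. Both drifts lie in $\mathcal S$. At the fixed point, Lemma 1(c) gives $\widehat\varphi_T\in\mathcal S$, and therefore $\varphi_T\in\mathcal S$. By Lemma 1(b), both potentials are regular, so $g^\star$ is admissible.

Set $(A,S)=(\widehat\varphi,\varphi)$ if $\kappa<1$, and $(A,S)=(\varphi,\widehat\varphi)$ if $\kappa>1$. In both cases $g^\star=-A-S/\rho$. Kolmogorov's equations and the fixed-point condition read

$$\dot A=(1-\kappa)\big(\mathcal LA+\Gamma(A)\big),\qquad \dot S=-(1-\kappa)\big(\mathcal LS+\Gamma(S)\big),$$

$$A_0+S_0=0,\qquad A_T+\rho^{-2}S_T=\log\ell.$$

For the schedule $g^\star$, the function $\psi=A+S$ satisfies $\nabla(\psi-\kappa h)=(1-\kappa)\nabla(A-S)$. It therefore solves (12) with $q=0$. By Lemma 2, $\widehat\pi_t=e^{A+S}p_t$. In particular, the output is $\pi^\star$ and $\nabla\delta=\eta\nabla S$.

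Now take an arbitrary schedule. By (15),

$$\frac d{dt}\mathbb ES=\mathbb E\big[(1-\kappa)\Gamma(\psi,S)-(1-\kappa)\Gamma(S)+\Gamma(\kappa h-\psi,S)\big]=\mathbb E\big[\kappa\Gamma(\delta,S)-(1-\kappa)\Gamma(S)\big].$$

Since $c\kappa=2\eta$ and $c(1-\kappa)=\eta^2$, it follows that

$$\mathbb E\Gamma(\delta)=\mathbb E\Gamma(\delta-\eta S)+c\,\frac d{dt}\mathbb ES.$$

Insert this into (16) and use $\pi e^{-cS_T}=\pi^\star$. We obtain

$$\mathcal B(g)=-c\,\mathbb E_{p_0}S_0+\mathsf{KL}(\widehat\pi_T\|\pi^\star)+\int_0^T\mathbb E\Gamma(\delta-\eta S)\,dt.$$

The last two terms are nonnegative and vanish for $g^\star$. Finally, $cS_0=|c|\varphi_0$ in both cases. ∎

### A.3 Proof of Theorem 2

By Lemma 3 and lower semicontinuity of the KL divergence, it suffices to treat diffuse priors.

The function $4(1-s)/s^2$ decreases on $(0,1]$, so $c\kappa_t^2\le4(1-\kappa_t)$. This is the discriminant condition for the following pointwise inequality, in which $\psi$ is any function and $\delta=h-\psi$:

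$$\Gamma(\delta)-c\,\Gamma(\psi,\kappa_th-\psi)=\Gamma(\delta)-c\kappa_t\Gamma(\psi,\delta)+c(1-\kappa_t)\Gamma(\psi)\ge0. \tag{17}$$

**The bias.** Take $\psi$ from Lemma 2 with $q=0$. By (15),

$$\frac d{dt}\mathsf{KL}(\widehat\pi_t\|p_t)=\mathbb E\Gamma(\psi,\kappa_th-\psi).$$

Equations (16) and (17) now give

$$\mathcal B(g)\ge\mathsf{KL}(\widehat\pi_T\|\pi)+c\,\mathsf{KL}(\widehat\pi_T\|p)=\rho^{-2}\mathsf{KL}(\widehat\pi_T\|p)-\mathbb E_{\widehat\pi_T}\log\ell.$$

The last expression equals the right side of (7).

**The moments.** Take $\psi$ from Lemma 2 with the given $q$, and put $\mu=1+qc=m/\rho^2$. By (11), (12) and (17),

$$\frac d{dt}\int e^{\mu\psi}p_t=\mu q\int e^{\mu\psi}\big[c\,\Gamma(\psi,\kappa_th-\psi)-\Gamma(\delta)\big]p_t\le0.$$

Since $\psi$ has no jumps, $\int e^{\mu\psi_T}p\le1$. By (13),

$$\mathbb EW^q=\int(\ell^m)^{q/m}\,(e^{\mu\psi_T})^{(1-q)/\mu}\,p,\qquad \frac qm+\frac{1-q}{\mu}=1.$$

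For $q<1$, Hölder's inequality gives $\mathbb EW^q\le\|\ell\|_m^q$. For $q>1$, the second exponent is negative, and the reverse Hölder inequality gives $\mathbb EW^q\ge\|\ell\|_m^q$. ∎

### A.4 Proof of Theorem 3 Away from Half Guidance

Let $K$ bound $|b|$ and $\|\nabla b\|$. By (4), the drift of (5) is $\frac{1-\theta}{2t}x+\frac{1+\theta}2b$. The Jacobian of its flow from time $t$ to time $1$ thus has norm at most $Ct^{(\theta-1)/2}$.

For $m>0$, put $\varphi_t(x)=\log\mathbb E[\ell(Y_1)^m\mid Y_t=x]$. By Lemma 1(b), $\varphi$ is regular on each $[\varepsilon,1]$, and

$$|\nabla\varphi_t|\le Ct^{(\theta-1)/2}. \tag{18}$$

The schedules below vanish on $[0,\varepsilon]$, so $X_\varepsilon\sim p_\varepsilon$. Put $R=\varphi_\varepsilon(X_\varepsilon)$. Since $Y$ has the marginals $p_t$, we have $\mathbb Ee^R=\mathbb E_p\ell^m$. By (18) and $|X_\varepsilon-B_\varepsilon|\le K\varepsilon$,

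$$|R-\mathbb ER|\le C\varepsilon^{\theta/2}\big(1+|B_\varepsilon|/\sqrt\varepsilon\big).$$

Taylor's formula gives $\log\mathbb Ee^{sR}=s\,\mathbb ER+O(\varepsilon^\theta)$ for each fixed $s$. Comparing with the case $s=1$, we find

$$\mathbb ER=m\log\|\ell\|_m+O(\varepsilon^\theta),\qquad \mathbb Ee^{sR}\to\|\ell\|_m^{sm}. \tag{19}$$

**The case $\kappa>1$.** Take $m=1$ and $g=-\varphi$ on $(\varepsilon,1]$. Kolmogorov's equation says that (10) vanishes there. Only the jump at $\varepsilon$ contributes, so $\log W=R$ and $\mathcal B(g)=O(\varepsilon^{\kappa-1})$.

If $\kappa<2$, the budget $L=C\varepsilon^{(\kappa-2)/2}$ suffices by (18), which gives $\mathcal B^\star(L)=O(L^{1-\rho})$. If $\kappa\ge2$, a fixed budget suffices for every $\varepsilon$.

**The case $\kappa<1$.** Fix $q\ge0$ and let $m=\rho^2(1+qc)$, as in Theorem 2. Take $g=-k$ on $(\varepsilon,1)$, where $k=(\rho/m)\varphi$. Then

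$$\dot k=-(1-\kappa)\Big(\mathcal Lk+\frac m\rho\Gamma(k)\Big),\qquad k_1=\rho\log\ell.$$

Let $M_t=\int_\varepsilon^t\nabla k(X_s,s)\cdot dB_s$, so that $d\langle M\rangle=2\Gamma(k)\,dt$. Itô's formula and (10), with $h$ replaced by $k$, give

$$dk(X_t,t)=\Big[\kappa\mathcal Lk+\Big(\kappa-(1-\kappa)\frac m\rho\Big)\Gamma(k)\Big]dt+dM,$$

$$\mathsf{bias}=-(1-\kappa)\Big[2\mathcal Lk+\Big(1+\frac m\rho\Big)\Gamma(k)\Big].$$

The second-order terms cancel in the combination

$$\mathsf{bias}\,dt+\eta\,dk=\eta\,dM+(1-\kappa)\Big(1-\frac m{\rho^2}\Big)\Gamma(k)\,dt=\eta\,dM-\frac{q\eta^2}2\,d\langle M\rangle.$$

Integrate, and add the two jumps $k_\varepsilon(X_\varepsilon)$ and $(\log\ell-k_1)(X_1)$. The terminal terms cancel because $(1+\eta)k_1=\log\ell$. This leaves

$$\log W=\frac Rm+\eta M_1-\frac{q\eta^2}{2}\langle M\rangle_1.$$

For $q>0$, the variable $W^q$ is $e^{qR/m}$ times an exponential martingale that starts at time $\varepsilon$ and has bounded integrand. Hence $\mathbb EW^q=\mathbb Ee^{qR/m}\to\|\ell\|_m^q$ by (19).

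For $q=0$, we get $\mathcal B(g)=-\mathbb ER/\rho^2=\mathcal F_\rho+O(\varepsilon^{1-\kappa})$ with budget $L=C\varepsilon^{-\kappa/2}$. Together with (7), this proves part 1. ∎

### A.5 Proof of Theorem 3 at Half Guidance

**Latent coordinates.** By (4), $v=x/(2t)+b/2$. Let $\Psi_t$ solve

$$\partial_t\Psi_t=\frac{b(\sqrt t\,\Psi_t,t)}{2\sqrt t},\qquad \Psi_0=\mathrm{id}.$$

This vector field is bounded by the integrable function $K/(2\sqrt t)$. It is $K/2$-Lipschitz and has bounded higher derivatives. Thus $\Psi_t$ is a diffeomorphism, and both it and its inverse lie in $\mathcal S$, uniformly in $t$.

The map $\Phi_t=\sqrt t\,\Psi_t$ solves $\partial_t\Phi_t=v(\Phi_t,t)$. Its inverse $\Theta_t$ satisfies $\dot\Theta=0$, and

$$\|\nabla\Phi_t\|^2\le te^{Kt},\qquad \|\nabla\Theta_t\|^2\le e^{Kt}/t,\qquad |\Theta_t(x)-x/\sqrt t|\le K\sqrt t. \tag{20}$$

If $|\nabla g|\le L$, it follows that

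$$|\Theta_t(X_t)-B_t/\sqrt t|\le(2K+L)\sqrt t. \tag{21}$$

For the unguided process, the law of $\Theta_t(X_t)$ is constant in $t$ by (11). By (21), it equals $\gamma$. Hence $\Phi_t$ sends $\gamma$ to $p_t$, and $\Theta_1$ sends $\pi$ to $\pi^\flat$. We write

$$\tau(\varepsilon)=\int_\varepsilon^1e^{Kt}\,\frac{dt}t=\log(1/\varepsilon)+O(1).$$

**Lower bound.** Take a sequence $L\to\infty$ and schedules with $|\nabla g|\le L$ along which $\mathcal B(g)\log L$ stays bounded. By Lemma 3, we may assume that each schedule vanishes near $0$.

Let $\nu_t$ be the law of $\Theta_t(X_t)$. By (15) with $\kappa=1$, it solves the continuity equation with velocity $(\frac12\nabla\Theta_t\nabla\delta)\circ\Phi_t$. By (20), the squared $L^2(\nu_t)$ norm of this velocity is at most $\frac{e^{Kt}}{2t}\mathbb E\Gamma(\delta)$.

The $\mathcal W_2$ distance between the endpoints of such a curve is at most the time integral of the $L^2$ norm of its velocity [22, Theorem 8.3.1]. Cauchy–Schwarz and (16) therefore give

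$$\mathcal W_2^2(\nu_\varepsilon,\nu_1)\le\tfrac12\tau(\varepsilon)\,\mathcal B(g).$$

Choose $\varepsilon=(L\log L)^{-2}$. Then $\tau(\varepsilon)/2\sim\log L$, and $\nu_\varepsilon\to\gamma$ weakly by (21). Also,

$$\mathsf{KL}(\nu_1\|\pi^\flat)=\mathsf{KL}(\widehat\pi_1\|\pi)\le\mathcal B(g)\to0,$$

so $\nu_1\to\pi^\flat$ weakly. Weak lower semicontinuity of $\mathcal W_2$ yields

$$\liminf_{L\to\infty}\mathcal B^\star(L)\log L\ge\mathcal W_2^2(\gamma,\pi^\flat).$$

For the upper bound, we need an almost geodesic whose log-density is regular and whose endpoints are exact.

**Lemma 4.** *Let $r\gamma$ be a probability density with $\log r\in\mathcal S$, and let $\zeta>0$. There are probability densities $r_s\gamma$, $s\in[0,1]$, with $r_0=1$, $r_1=r$ and $\log r_s$ regular, and a bounded field $\xi_s$, smooth in space, such that*

$$\partial_s(r_s\gamma)+\operatorname{div}(r_s\gamma\,\xi_s)=0,\qquad \sup_s\int|\xi_s|^2r_s\gamma\le\mathcal W_2^2(\gamma,r\gamma)+\zeta.$$

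*Proof.* We move most of the mass along smoothed straight lines and the remainder by a Gaussian rotation.

Let $\mu_0=\gamma$, $\mu_1=r\gamma$ and $\lambda=\|\nabla\log r\|_\infty$. Fix $a\in(0,1)$ and a smooth compactly supported cutoff $0\le\chi\le1$ equal to one near the origin. Put $\mu_i^R=\chi(\cdot/R)\mu_i/N_i$, where $N_i$ normalizes. As $R\to\infty$, we have $N_i\to1$ and $\mathcal W_2(\mu_i^R,\mu_i)\to0$.

Let $(U_0,U_1)$ be an optimal coupling of $\mu_0^R$ and $\mu_1^R$, and set $U_s=(1-s)U_0+sU_1$. For a smooth compactly supported mollifier $\omega$, define

$$n_s(z)=\mathbb E\,\omega(z-U_s),\qquad j_s(z)=\mathbb E[(U_1-U_0)\,\omega(z-U_s)].$$

These are smooth and compactly supported, and they satisfy

$$\partial_sn_s+\operatorname{div}j_s=0,\qquad |j_s|\le Cn_s,\qquad \int|j_s|^2/n_s\le\mathcal W_2^2(\mu_0^R,\mu_1^R).$$

Define $f_0$ and $f_1$ by $\mu_i=(1-a)n_i+af_i\gamma$. Without mollification, we would have

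$$af_i\gamma=\mu_i\,\big[1-(1-a)\chi(\cdot/R)/N_i\big].$$

For large $R$, the bracket is at least $a/2$ and has gradient $O(1/R)$. A narrow mollifier perturbs this by a $C^1$-small function supported in a fixed compact set. Choosing $R$ large and then $\omega$ narrow, we obtain positive probability densities $f_i\gamma$ with $\log f_i\in\mathcal S$ and $|\nabla\log f_i|\le\lambda+1$.

Let $V_i\sim f_i\gamma$ be independent. Let the angle $\vartheta$ increase linearly in $s$ from zero to a right angle, so that $\vartheta'<2$. By rotation invariance of $\gamma\otimes\gamma$, the law of $V_0\cos\vartheta+V_1\sin\vartheta$ is $f_s\gamma$, where

$$f_s(z)=\mathbb Ee^{H_s(z,G)},\qquad G\sim\gamma,$$

$$H_s(z,y)=\log f_0(z\cos\vartheta-y\sin\vartheta)+\log f_1(z\sin\vartheta+y\cos\vartheta).$$

By Gaussian integration by parts, the velocity of this curve is

$$\widetilde\xi_s=\vartheta'\,\mathbb E[Ge^{H_s}]/f_s=\vartheta'\,\mathbb E[\nabla_yH_s\,e^{H_s}]/f_s,\qquad |\widetilde\xi_s|\le4(\lambda+1).$$

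All spatial derivatives of $H_s$ are bounded, so $\log f_s$ and $\widetilde\xi_s$ lie in $\mathcal S$. The continuity equation gives

$$\partial_s\log f_s=-\operatorname{div}\widetilde\xi_s-\widetilde\xi_s\cdot(\nabla\log f_s-z),$$

so $\log f_s$ is regular.

Finally, set

$$r_s\gamma=(1-a)n_s+af_s\gamma,\qquad r_s\gamma\,\xi_s=(1-a)j_s+af_s\gamma\,\widetilde\xi_s.$$

The field $\xi_s$ is bounded. The function $\log r_s$ is regular, since $r_s$ is positive and equals $af_s$ outside a compact set. By convexity of $(n,j)\mapsto|j|^2/n$,

$$\int|\xi_s|^2r_s\gamma\le\mathcal W_2^2(\mu_0^R,\mu_1^R)+16a(\lambda+1)^2.$$

Choose $a$ small first, and then $R$ large. ∎

**Upper bound.** Apply Lemma 4 with $r=\ell\circ\Phi_1$. Put $\Lambda=\log(1/\varepsilon)$ and $s(t)=\log(t/\varepsilon)/\Lambda$. Let $g=0$ on $[0,\varepsilon]$, and

$$g(x,t)=-\log r_{s(t)}\big(\Theta_t(x)\big),\qquad \varepsilon\le t\le1.$$

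This schedule is admissible and has no jumps. By (20), $|\nabla g|\le C_\zeta/\sqrt\varepsilon$.

The density $\pi_t$ is the image of $r_{s(t)}\gamma$ under $\Phi_t$. It therefore moves with velocity $v+w$, where

$$w=s'(t)\,\big(\nabla\Phi_t\,\xi_{s(t)}\big)\circ\Theta_t,\qquad |w|^2\le\frac{e^{Kt}}{t\Lambda^2}\,|\xi_{s(t)}\circ\Theta_t|^2.$$

Equivalently, $\pi_t\dot h=-\operatorname{div}(\pi_tw)$. At half guidance, $\mathsf{bias}=\dot h$. Integrating by parts against $\widehat\pi_t=e^{-\delta}\pi_t$ gives

$$-\mathbb E\,\mathsf{bias}=\mathbb E[w\cdot\nabla\delta]\le\mathbb E|w|^2+\tfrac12\mathbb E\Gamma(\delta).$$

Integrate in time and use (16) to absorb the last term. For every $t\in[\varepsilon,1]$,

$$\mathsf{KL}(\widehat\pi_t\|\pi_t)\le-\mathbb E\log W_t\le\frac2{\Lambda^2}\int_\varepsilon^1\frac{e^{Ku}}{u}\,\mathbb E_{\widehat\pi_u}|\xi_{s(u)}\circ\Theta_u|^2\,du. \tag{22}$$

Since $\xi$ is bounded, the right side is $O(1/\Lambda)$. By Pinsker's inequality, the total variation distance between $\widehat\pi_t$ and $\pi_t$ tends to zero uniformly in $t$. We may therefore replace $\widehat\pi_u$ by $\pi_u$ in the expectation in (22), with a uniform error $o(1)$. Lemma 4 then gives

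$$\mathcal B(g)\le\frac{2\tau(\varepsilon)}{\Lambda^2}\Big(\mathcal W_2^2(\gamma,\pi^\flat)+\zeta+o(1)\Big).$$

Take $\varepsilon=(C_\zeta/L)^2$, so that $\tau(\varepsilon)\sim\Lambda\sim2\log L$. Letting $L\to\infty$ and then $\zeta\to0$ yields

$$\limsup_{L\to\infty}\mathcal B^\star(L)\log L\le\mathcal W_2^2(\gamma,\pi^\flat).$$

This matches the lower bound and completes the proof of Theorem 3. ∎
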